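\documentclass[preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fr}{\mathrm{f}}
\newcommand{\wi}{\mathrm{w}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{First-order transition on the Nishimori line for continuous and discrete gauge glasses with a sharply peaked interaction in three and higher dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quenched pressure of a gauge glass with Gaussian disorder is convex along the Nishimori line.
We ask whether this convex function can have a corner for a nearest-neighbor model, in particular when the spins are continuous.
We prove that it has one on $\Z^d$, $d\ge3$, whenever the mean interaction has a sufficiently narrow and steep peak.
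The criterion covers the $XY$ gauge glass with sufficiently many harmonics of equal strength and the gauge-invariant Potts model with sufficiently many states.
At the corner, the nearest-neighbor correlation jumps from nearly zero to nearly one, although the internal energy is analytic.
For $d\le2$, the Aizenman--Wehr theorem excludes a corner.
Our proof uses neither reflection positivity nor a cluster expansion.
Their place is taken by the Griffiths inequalities on the Nishimori line and by related bounds on likelihood ratios.
\end{abstract}
\maketitle

\section{Introduction}

The Nishimori line~\cite{Nishimori} is one of the few places where finite-dimensional spin glasses can be analyzed rigorously.
It exists for a wide class of gauge glasses~\cite{NS,ON}, and long-range order has been established on it at low temperature in $d\ge3$, even for continuous spins~\cite{AMMSS,GS}.
Extending a result for Ising spins~\cite{MNC}, Okuyama and Ohzeki~\cite{OO} proved the two Griffiths inequalities for gauge glasses with Gaussian disorder and an arbitrary set of harmonics.
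They also showed that the quenched pressure is convex along the line.

A convex pressure may have corners, which are first-order transitions.
Since the internal energy is analytic on the Nishimori line, such a transition would carry no latent heat.
Replica calculations give one for the infinite-range Potts gauge glass with more than four states~\cite{NishimoriPotts}.
In finite dimensions, the closest work is that of Krzakala and Zdeborov\'a~\cite{KZ}.
They reported numerical evidence for a first-order transition on the Nishimori line of a three-dimensional Ising model with five-spin interactions, and asked for a proof that such transitions exist.
The class treated in Ref.~\cite{OO} suggests a further question: can the choice of harmonics alone produce a corner for a two-body nearest-neighbor interaction, even with a continuous symmetry?

The usual methods do not reach this question.
Without disorder, the first-order transition of the Potts model follows from reflection positivity~\cite{KS} or from Pirogov--Sinai theory~\cite{LMMRS}.
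For $XY$ spins with a narrow potential well, van Enter and Shlosman~\cite{ES} used reflection positivity, which disorder destroys.
A cluster expansion is not expected to converge for these spins, because of spin waves.
The proofs of phase coexistence under disorder in Refs.~\cite{BK,DZ,CZLZ} use a symmetry between the phases, and an ordered phase and a paramagnet are not related by one.

Here we answer the question affirmatively for $d\ge3$.
We give a condition on the mean interaction of a single bond that forces a corner, and we locate the corner to leading order.
The condition applies to discrete and continuous spins alike.
We know of no earlier proof of a first-order transition in a short-range model with both a continuous symmetry and quenched disorder.

The main new step is an estimate of the free energy of all regions at once, with an error that is a small multiple of the surface area.
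It requires no decay of correlations.
Instead, the errors of a hierarchical Bethe approximation form a telescoping series.
We combine this with three known ideas: contours between ordered and disordered bonds~\cite{KS,LMMRS,ES}, the coarse graining of Fisher, Fr\"ohlich, and Spencer~\cite{FFS} (see also Ref.~\cite{DZ}), and an induction on the volume in the spirit of Zahradn\'\i k~\cite{Zahradnik}.

Section~II introduces the models and states the results.
Section~III contains the proofs, and Section~IV lists some questions that remain.

\section{Model and results}
\subsection{Model}
Let $\Phi$ be the circle $[0,2\pi)$ or one of its finite subgroups $Z_q$, and let $\mu$ be the uniform probability measure on $\Phi$.
We fix a finite sum
\begin{align}
v(a)=\sum_m c_m\cos ma,\qquad c_m>0,\qquad \sum_m c_m=1 .
\end{align}
For $S\subset\Z^d$, let $E(S)$ be the set of nearest-neighbor bonds with both ends in $S$, and $\partial S$ the set of those with exactly one end in $S$.
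Put $\Lambda_L=\{1,\dots,L\}^d$ and $\cE_L=E(\Lambda_L)$.
We orient each bond $e=\langle ij\rangle$ along its coordinate axis and write $\nabla_e\phi=\phi_i-\phi_j$.
The random potential is
\begin{align}
U&=-\sum_{e\in\cE_L}\bigl[\sqrt{x}\,g_e(\nabla_e\phi)+x\,v(\nabla_e\phi)\bigr],\label{model}\\
g_e(a)&=\sum_m\sqrt{c_m}\,(J_{e,m}\cos ma+K_{e,m}\sin ma),
\end{align}
with independent standard Gaussian variables $J_{e,m}$ and $K_{e,m}$.
This is the model of Ref.~\cite{OO} on the Nishimori line, with $x_{ij,m}=xc_m$.
Note that $\E[g_e(a)g_e(b)]=v(a-b)$.

The partition function, the limiting pressure, and the bond correlation are
\begin{align}
Z=\int d\mu(\phi)\,e^{-U},\qquad
p(x)=\lim_{L\to\infty}L^{-d}\,\E[\log Z],\qquad
u_e=\E\langle v(\nabla_e\phi)\rangle .
\end{align}
We use the following results of Ref.~\cite{OO}.
They hold on any finite graph, with a separate parameter $x_e$ on each bond.
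They also allow one-body terms, so some spins may be fixed to $0$.
The Griffiths inequalities state that
\begin{align}
\frac{\partial}{\partial x_e}\E[\log Z]=\frac{1+u_e}{2},\qquad
0\le u_e\le1,\qquad
\frac{\partial u_e}{\partial x_{e'}}\ge0 .
\label{griffiths}
\end{align}
The gauge identity $u_e=\E\langle v(\nabla_e\phi^1-\nabla_e\phi^2)\rangle_{1,2}$ identifies $u_e$ with the link overlap of two replicas.
Integration by parts then gives
\begin{align}
\E\langle g_e(\nabla_e\phi)\rangle=\sqrt{x}\,(1-u_e),\qquad
\E\langle U\rangle=-x|\cE_L| .
\label{energy}
\end{align}
By Eq.~\eqref{griffiths}, $p$ is convex.
We write its one-sided derivatives as
\begin{align}
p'(x\pm)=\frac d2\bigl[1+u(x\pm)\bigr].
\end{align}
Where $p$ is differentiable, $u(x)$ is the limit of the average of $u_e$ over $\cE_L$.

We call $v$ \emph{$(\lambda,\delta)$-peaked} if $\lambda\ge1/\delta$ and
\begin{align}
\mu\{v>\delta\}\le e^{-(1-\delta)\lambda},\qquad
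\mu\{v\ge1-\delta\}\ge e^{-(1+\delta)\lambda}.
\label{peak}
\end{align}
Thus the foot and the top of the peak both have width about $e^{-\lambda}$ on a logarithmic scale.

\subsection{Examples}
For any fixed $\delta\in(0,1)$, the following interactions are $(\lambda,\delta)$-peaked once $M$ or $q$ is large.
We take $|a|\le\pi$.

\paragraph{$XY$ gauge glass with $M$ harmonics.}
Let $\Phi=[0,2\pi)$ and $v(a)=M^{-1}\sum_{m=1}^M\cos ma$.
Since $1-M^2a^2/2\le v(a)\le\pi/(M|a|)$, we may take $\lambda=\log M$.

\paragraph{Nonlinear $XY$ gauge glass.}
Let $\Phi=[0,2\pi)$ and $v(a)=[(1+\cos a)/2]^M$, the interaction of Ref.~\cite{ES}.
Since $1-Ma^2/4\le v(a)\le e^{-Ma^2/4}$, we may take $\lambda=\frac12\log M$.

\paragraph{Gauge-invariant Potts model.}
Let $\Phi=Z_q$ and $c_m=1/q$ for $0\le m<q$.
Then $v$ is the indicator function of $a=0$, and $\lambda=\log q$.

\subsection{Main Results}

\begin{theorem}[First-order transition on the Nishimori line]
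\label{main}
For every $d\ge3$ there are $\delta_0>0$ and $C<\infty$, depending only on $d$, with the following property.
If $v$ is $(\lambda,\delta)$-peaked with $\delta\le\delta_0$, then there is a point $x_c$ such that
\begin{align}
\Bigl|x_c-\frac{2\lambda}{d}\Bigr|\le C\delta\lambda,\qquad
u(x_c-)\le2\delta,\qquad
u(x_c+)\ge1-C\sqrt\delta ,
\end{align}
and $p$ is not differentiable at $x_c$.
In particular, this holds for the three examples above when $M$ or $q$ is sufficiently large.
\end{theorem}

\begin{remark}
The jump is nearly the largest that Eq.~\eqref{griffiths} permits.
By Eq.~\eqref{energy}, there is no latent heat.
\end{remark}

\begin{remark}
For $d\ge3$, one model can have arbitrarily many corners.
Take distinct large primes $q_1,\dots,q_k$ and $\Phi=Z_{q_1\cdots q_k}\cong\prod_jZ_{q_j}$.
Let $v$ be a convex combination, with weights $\alpha_j$, of the Potts interactions of the factors.
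Then $p(x)$ is the sum of the Potts pressures at $\alpha_jx$, and suitable weights give $k$ corners whose positions have any prescribed ratios.
\end{remark}

The restriction on the dimension cannot be removed.
This is a short consequence of the theorem of Aizenman and Wehr~\cite{AW}.

\begin{theorem}[Absence of a corner in low dimensions]
\label{lowd}
For $d\le2$ and every $\Phi$ and $v$ as in Sec.~II\,A, peaked or not, $p$ is differentiable on $(0,\infty)$.
\end{theorem}

\section{Proof of main results}
Until Sec.~III\,E, we assume that $d\ge3$ and that $v$ is $(\lambda,\delta)$-peaked with $\delta\le1/130$.
We put
\begin{align}
x_*=2\lambda/d,\qquad \lambda'=(1+65\delta)\lambda,\qquad T=\{v>\delta\},
\end{align}
and consider only $x\le2x_*$.
Distances are taken in the maximum norm.
``Connected'' refers to nearest neighbors, and ``$*$-connected'' to sites at distance one.
Positive constants $C$ and $c$ depend only on $d$ unless stated otherwise.

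For random variables, $X\preceq X'$ means that $\E[e^{(X-X')/k_0}]\le1$ for an absolute constant $k_0$.
It implies
\begin{align}
\E[X]\le\E[X'],\qquad \mathbb P(X>X'+t)\le e^{-t/k_0}.
\label{tail}
\end{align}
By H\"older's inequality, a bounded number of such relations may be added.

\subsection{Free and wired partition functions}
The bond weights $w_e(a)=\exp[\sqrt x\,g_e(a)+xv(a)-x/2]$ satisfy
\begin{align}
\E[w_e(a)]=e^{xv(a)},\qquad
\E\Bigl[\frac{w_e(a)}{w_e(0)}\Bigr]=1,\qquad
\E\Bigl[\frac{w_e(0)}{w_e(a)}\Bigr]=e^{2x(1-v(a))}.
\label{moments}
\end{align}
For a finite bond set $A$, let $A^\circ$ consist of the sites all of whose $2d$ bonds lie in $A$.
For such $A$ and a finite site set $W$, define
\begin{align}
F^\fr(A)&=\log\int d\mu(\phi)\prod_{e\in A}w_e(\nabla_e\phi),\\
G(W)&=\lambda'|W|+\log\int d\mu(\phi_W)\prod_e\frac{w_e(\nabla_e\phi)}{w_e(0)}
\qquad(\phi=0\text{ outside }W),\\
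F^\wi(A)&=G(A^\circ),\qquad F^0(A)=\sqrt x\sum_{e\in A}g_e(0).
\end{align}
The letter $F$ stands for either $F^\fr$ or $F^\wi$, and $f=\E[F]$.
The free measure $\langle\cdot\rangle^\fr$ is the Gibbs measure of Eq.~\eqref{model}.
The wired measure $\langle\cdot\rangle^\wi$ is obtained by fixing $\phi=0$ outside $\Omega=\cE_L^\circ$.
Equation~\eqref{griffiths} gives
\begin{align}
\partial_xf^\fr(\cE_L)=\frac12\sum_{e\in\cE_L}u_e^\fr,\qquad
\partial_xf^\wi(\cE_L)=-\frac12\sum_{e\in\cE_L}(1-u_e^\wi),\qquad
|\partial_xf(A)|\le\frac{|A|}2 .
\label{derivative}
\end{align}

\begin{lemma}
\label{basic}
(a) $F(A)$ depends only on the disorder on $A$, and its gradient in the Gaussian variables of one bond has norm at most $2\sqrt x$.
If $A$ and $B$ share no site, then $F(A\cup B)=F(A)+F(B)$.

(b) $F(A)+F(B)\preceq F(A\cup B)+F(A\cap B)$.

(c) $F(A)\preceq F(B)+3\lambda|A\setminus B|$.
For $W\subset W'$, we have $G(W)\preceq G(W')\preceq G(W)+\lambda'|W'\setminus W|$.

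(d) Let $H$ be a closed group of spin configurations on a finite set, with uniform measure $d\phi$.
Then $Z_A(\psi)=\int_Hd\phi\prod_{e\in A}w_e(\nabla_e(\psi+\phi))$ satisfies $\E[Z_A(\psi)/Z_A(0)]=1$ for every $\psi$.
\end{lemma}

\begin{proof}
Part (a) follows from the definitions.
For the rest, we use the Bayesian form of the gauge transformation~\cite{Iba}.
Draw independent uniform spins $\theta_i$, and let the data be
\[
Y_{e,m}=e^{im\nabla_e\theta}\bigl(\sqrt{xc_m}+J_{e,m}+iK_{e,m}\bigr).
\]
Relative to pure Gaussian noise, the likelihood of $Y_e$ under the hypothesis $\theta+\phi$ is $w_e(\nabla_e\phi)$.
Let $\pi$ denote densities, taken relative to pure noise for the data and to $\mu$ for the spins.
Then
\begin{align}
F^\fr(A)=\log\pi(Y_A),\qquad
G(W')-G(W)=\lambda'|D|-\log\pi(\theta_D\mid Y,\theta_{W'^c}),
\label{bayes}
\end{align}
where $W\subset W'$ and $D=W'\setminus W$.
We repeatedly use that the ratio of any conditional probability density to the true one has mean one.

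For $A\subset B$, this gives $F^\fr(A)\preceq F^\fr(B)$.
The conditional law of $Y_{B\setminus A}$ is a mixture of Gaussian shifts of squared length $x|B\setminus A|$.
Jensen's inequality therefore gives $\E[\pi(Y_{B\setminus A}\mid Y_A)]\le e^{x|B\setminus A|}$, which proves (c) for $F^\fr$.

The upper bound on $G(W')$ follows from $\E[1/\pi]=1$.
For the lower bound, note that $\E[\pi(\theta_D\mid\cdot)]=\E\int\pi^2d\mu$ increases when more is conditioned on.
We may thus condition on $Y$ and $\theta_{D^c}$, in which case $1/\pi=\int d\mu(\phi_D)\prod_ew_e(\nabla_e\phi)/w_e(0)$.
Restrict each $\phi_i$ to $\{v\ge1-\delta\}$.
Since $\sqrt{1-v(a-b)}$ is a pseudometric, $1-v(\nabla_e\phi)\le4\delta$ on every bond.
Jensen's inequality and Eqs.~\eqref{peak} and~\eqref{moments} yield
\begin{align}
\E[\pi(\theta_D\mid Y,\theta_{D^c})]\le e^{[(1+\delta)\lambda+16d\delta x]|D|}\le e^{\lambda'|D|}.
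\label{density}
\end{align}
This proves (c) for $G$, and hence for $F^\wi$, because $2\lambda'\le3\lambda$.

For $F^\fr$, part (b) compares the true density of $Y_{A\cup B}$ with the density $\pi(Y_A)\pi(Y_B)/\pi(Y_{A\cap B})$.
Likewise, comparing the joint posterior of $\theta_{W\setminus W'}$ and $\theta_{W'\setminus W}$, given $Y$ and $\theta_{(W\cup W')^c}$, with the product of its marginals gives
$G(W)+G(W')\preceq G(W\cup W')+G(W\cap W')$.
Now (b) for $F^\wi$ follows from (c), since $A^\circ\cap B^\circ=(A\cap B)^\circ$ and $A^\circ\cup B^\circ\subset(A\cup B)^\circ$.

For (d), draw $\theta$ uniformly from $H$.
Then $Z_A(0)$ is the true density of $Y_A$, and $Z_A(\psi)$ is its density under the uniform prior on $\psi+H$.
\end{proof}

Put $\varphi_L=f(\cE_L)/L^d\ge0$.
A \emph{plane} $\Pi$ is the set of bonds crossing a hyperplane perpendicular to a coordinate axis.

\begin{lemma}
\label{boxes}
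For rectangular boxes $B$, the ratio $f(E(B))/|B|$ is nondecreasing in each side length, and $0\le\varphi_{L+1}-\varphi_L\le C\lambda/L^2$.
If $f(\cE_L)-f(\cE_L\setminus\Pi)\le sL^{d-1}$ for every plane $\Pi$, then $f(E(B))\ge\varphi_L|B|-dsL^{d-1}$ for every box $B\subset\Lambda_L$.
\end{lemma}

\begin{proof}
Let $\tau(j)$ be $f(E(B))$ as a function of one side length $j$, with a fixed cross section of $\sigma$ sites.
By Lemma~\ref{basic}(b,c), $\tau$ is convex.
As $\tau(0)=0$, the ratio $\tau(j)/j$ is nondecreasing.
Convexity and $\tau(2L)\le2\tau(L)+3\lambda\sigma$ give $\tau(L+1)\le(1+1/L)\tau(L)+3\lambda\sigma/L$.
Applying this to each side proves the bound on $\varphi_{L+1}$.

By Lemma~\ref{basic}(b,c), removing $\Pi$ from a smaller box also costs at most $sL^{d-1}$.
Hence $\tau(j)\ge\tau(L)-\tau(L-j)-sL^{d-1}\ge(j/L)\tau(L)-sL^{d-1}$.
We shorten the sides of $\Lambda_L$ one at a time.
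\end{proof}

The difference between the wired and free pressures at scale $L$ is measured by
\begin{align}
\Theta_L(x)=\frac{dx}2-\lambda'+\varphi_L^\wi-\varphi_L^\fr .
\end{align}
We call $(L,x)$ \emph{$\gamma$-balanced} if $L\ge8$, $|x-x_*|\le x_*/10$, $|\Theta_L(x)|\le\gamma\lambda/L$, and both $f^\fr$ and $f^\wi$ satisfy
\begin{align}
f(E(B))\ge\varphi_L|B|-\gamma\lambda L^{d-1}\qquad\text{for every box }B\subset\Lambda_L .
\label{balance}
\end{align}
We will show that balance implies a Peierls estimate for both boundary conditions.
That estimate improves the constant in Eq.~\eqref{balance}, which allows an induction on $L$.

\subsection{Free energy of a region of arbitrary shape}
Fix a site $o$.
Let $\mathcal S_n$ consist of the sets $S\subset\Lambda_L$ for which some $*$-connected set $\Gamma$ of $n$ sites, all within distance $n$ of $o$, contains an end of every bond of $\partial S$.
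Since $\partial S$ determines $S$, we have $|\mathcal S_n|\le e^{Cn}$.
Moreover, $|S|\le Cn\min(L,n^{1/(d-1)})$ by the isoperimetric inequality.

\begin{proposition}
\label{shape}
If $(L,x)$ is $\gamma$-balanced, then $\varphi_L\le C\gamma\lambda$.
For every $\eps>0$, there are $\gamma_0,\lambda_0,c_0>0$, depending only on $d$ and $\eps$, such that the following holds when in addition $\gamma\le\gamma_0$ and $\lambda\ge\lambda_0$.
For each $o$ and $n$, with probability at least $1-\exp(-c_0\lambda n^{1/3})$, every $S\in\mathcal S_n$ satisfies
\begin{align}
F(\cE_L)-F(\cE_L\setminus E(S))&\ge\varphi_L|S|-\eps\lambda n,\label{lower}\\
F(E(S))&\le\varphi_L|S|+\eps\lambda n,\label{upper}\\
|F^0(E(S))|&\le\eps\lambda n.\label{linear}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: Cells.}
Blocks of rank $0$ are single sites.
Blocks of rank $r+1$ are formed by merging those of rank $r$ in pairs along direction $r \bmod d$, so that each rank is a periodic grid.
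A block of rank $r$ has $2^r$ sites, and its sides are $\ell_r$ or $2\ell_r$, where $\ell_r=2^{\lfloor r/d\rfloor}$.

A \emph{cell} $c$ of rank $r$ and direction $i$ is a pair $(B,B')$, where $B$ is a block of rank $r$ and $B'$ is the next block in direction $i$.
Its \emph{support} is $E(B\cup B')$, and its \emph{face} is the set of bonds joining $B$ to $B'$.
If $B\cup B'$ is a block $P$ of rank $r+1$, we call $c$ the \emph{middle cell} $c_P$ of $P$.
Otherwise its face lies in the face of a unique cell $\hat c$ of rank $r+1$, its \emph{parent}.
The face of a cell of positive rank is partitioned by the faces of its one or two children, whose supports share no site.
Define
\begin{align}
I(c)=F(E(B\cup B'))-F(E(B))-F(E(B')),\qquad
\Delta(c)=I(c)-\sum_{c'\text{ child of }c}I(c').
\end{align}
The sum of $\Delta$ over a cell and its descendants is $I$ of that cell.
Consequently, for a block $P$, the sum of $\Delta$ over all cells supported in $E(P)$ is $F(E(P))$.

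\emph{Step 2: Mean values.}
By Lemma~\ref{basic}, the mean $\Delta_{r,i}$ of $\Delta(c)$ at rank $r$ and direction $i$ is nonnegative.
Let $I_{r,i}$ be the mean of $I(c)$, and $B_r$ a block of rank $r$.
Induction on $r$ gives
\begin{align}
b_r:=\sum_{s\le r}\sum_i2^{-s}\Delta_{s,i}=2^{-r}\Bigl[f(E(B_r))+\sum_iI_{r,i}\Bigr].
\label{bethe}
\end{align}
This is the Bethe approximation built from blocks of rank $r$.

Let $\ell=2^k\ge2$, and let $\Pi_1,\dots,\Pi_d$ be the planes bisecting $\Lambda_\ell$.
Lemma~\ref{basic}(a,b) gives
\[
\ell^d(\varphi_\ell-\varphi_{\ell/2})
\le\sum_i\bigl[f(\cE_\ell)-f(\cE_\ell\setminus\Pi_i)\bigr]
\le\sum_iI_{dk,i}.
\]
For the last step, extend the cube by $\ell/2$ at both ends in direction $i$.
Thus $b_{dk}\ge2\varphi_\ell-\varphi_{\ell/2}$.

Choose $k_*$ with $L/4<2^{k_*}\le L/2$, and put $b_*=b_{dk_*}$ and $t_k=2^k(b_*-\varphi_{2^k})$.
For $1\le k\le k_*$, we have obtained
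\begin{align}
0\le2^k(b_*-b_{dk})\le2(t_k-t_{k-1}).
\label{telescope}
\end{align}
Hence $0\le b_*=t_0\le t_{k_*}$.
Lemma~\ref{boxes} and Eq.~\eqref{balance} give $I_{dk_*,i}\le2\gamma\lambda L^{d-1}$ and $|\varphi_L-\varphi_{2^{k_*}}|\le C\gamma\lambda/L$.
It follows that $t_{k_*}\le C\gamma\lambda$, $|b_*-\varphi_L|\le C\gamma\lambda/L$, and $\varphi_L\le C\gamma\lambda$.
Using $b_r-b_{r-1}\le b_*-b_{r-1}$, with $b_{-1}=0$, and summing Eq.~\eqref{telescope}, we find
\begin{align}
\sum_{r\le dk_*}\ell_r(b_r-b_{r-1})\le C\gamma\lambda,\qquad
|b_r-\varphi_L|\le C\gamma\lambda/\ell_r\quad(r\le dk_*).
\label{summable}
\end{align}

\emph{Step 3: Approximation of $S$ by cells.}
From here to the end of this proof, $C$ and $c$ may depend on $\eps$, while $C_d$ does not.
It suffices to prove the three bounds with $C_d\eps$ in place of $\eps$, for small $\eps$.

Let $R$ be the largest multiple of $d$ with $\ell_R\le\min(L/2,\eps^{-1}n^{1/(d-1)})$.
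We use only ranks $r\le R$, and put $N_r=n/\ell_r^{d-1}\ge c$.
We always have $|S|\le C_dn\ell_R$, and one of the following holds:
\begin{align}
\text{(A)}\quad|S|\le C_d\eps n\ell_R,\qquad\qquad
\text{(B)}\quad\ell_R>L/4\ \text{ and }\ L^{d-1}\le Cn .
\end{align}

Let $\kappa\le2^{-d-2}$ be chosen below.
For a block $B$ of rank $r$, let $B^+$ be its neighborhood of radius $3\ell_r$.
Label $B$ \emph{inner} if $|B^+\setminus S|\le\kappa\ell_r^d$, \emph{outer} if $|B^+\cap S|\le\kappa\ell_r^d$, and \emph{undecided} otherwise.
A cell $(B,B')$ receives the label of $B$.
We record three facts.

First, two blocks of rank $r$ or $r+1$ whose neighborhoods contain a common block of rank $r$ cannot be one inner and one outer.

Second, an inner cell is supported in $\cE_L$.
Otherwise half of a cube of radius $\ell_r$ in $B^+$ would lie outside $\Lambda_L$.

Third, the Poincar\'e inequality for a box gives
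$\min(|B^+\cap S|,|B^+\setminus S|)\le C_d\ell_r|\partial S\cap E(B^+)|$.
Summing over blocks shows that, at rank $r$,
\begin{align}
\#\{\text{undecided blocks}\}\le CN_r,\qquad
\bigl|\#\{\text{inner blocks}\}-2^{-r}|S|\bigr|\le CN_r ,
\label{count}
\end{align}
provided that $\kappa$ depends only on $d$ and $\eps$.

Let $\mathcal M$ consist of the bonds outside $E(S)$ that lie in the face of an inner cell, together with the bonds of $E(S)$ that lie in the face of an outer cell.
Let $\mathcal G$ be the set of bonds joining different blocks of rank $R$.
We claim that, for a suitable $\kappa$, the block system can be shifted, depending on $S$, so that
\begin{align}
|\mathcal M|\le\eps n,\qquad |E(S)\cap\mathcal G|\le3d|S|/\ell_R .
\label{shift}
\end{align}

Call a site $k$-thin if at most $\kappa2^{kd}$ sites within distance $2^k$ have the same value of $1_S$ as it has.
Let $\nu_k$ be the number of such sites.
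Extend $1_S$ to a function $\chi$ on $\mathbb R^d$ that is constant on the unit cubes centered at the sites, and set
\[
\omega(\xi)=\int|\chi(z+\xi)-\chi(z)|\,dz\le|\partial S|\,|\xi|_\infty .
\]
The quantity $\omega(\xi)-\omega(2\xi)/2$ is the volume of the set of $z$ for which $\chi(z)$ differs from both $\chi(z+\xi)$ and $\chi(z-\xi)$.
Take $\xi$ uniform in the centered cube of volume $4\kappa$.
If $z$ lies in the unit cube of a $k$-thin site, then each of the values $\chi(z\pm2^k\xi)$ equals $\chi(z)$ with probability at most $1/4$.
Therefore,
\[
\sum_{k\ge0}2^{-k}\nu_k
\le2\,\E_\xi\sum_{k\ge0}\bigl[2^{-k}\omega(2^k\xi)-2^{-k-1}\omega(2^{k+1}\xi)\bigr]
\le2\,\E_\xi[\omega(\xi)]\le C_d\kappa^{1/d}n .
\]
A bond placed in $\mathcal M$ by a cell of rank $r$ has a $\lfloor r/d\rfloor$-thin end.
Under a uniform shift modulo $\ell_R$, a given bond lies in a face of rank $r$ with probability at most $1/\ell_r$.
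The two quantities in Eq.~\eqref{shift} thus have means at most $C_d\kappa^{1/d}n$ and $d|S|/\ell_R$.
Markov's inequality proves the claim.
We fix such a shift for each $S$.

We also need the following count, which adapts Ref.~\cite{FFS}.
As $S$ ranges over $\mathcal S_n$,
\begin{align}
\#\{\text{possible shifts and labels of all ranks}\ge r\}\le e^{C(r+1)N_r}.
\label{entropy}
\end{align}
Indeed, by the first fact, the labels of rank $s$ are determined by the undecided blocks and the labels of their neighbors.
Each undecided block lies within distance $3\ell_s$ of $\Gamma$.
Order these blocks along a walk of at most $2n$ steps that covers $\Gamma$.
Starting from $o$, they are specified by at most $CN_s$ displacements of total length at most $Cn$.
This leaves at most $\exp[CN_s\log(2+n/N_s)]\le e^{C(s+1)N_s}$ choices.
The exponents sum over $s\ge r$ to at most $C(r+1)N_r$.
Finally, there are $2^R$ shifts, and $R\le C(r+1)N_r$ because $N_r\ge c2^{(R-r)/2}$.

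\emph{Step 4: Sums over cells.}
Let $\mathcal C$ consist of the inner cells and their descendants.
Let $\mathcal A$ be the union of the sets $E(P)$ over the blocks $P$ of rank $R$ within distance $n+1$ of $o$.
These blocks cover $S$.
Let $\mathcal C'$ consist of the outer cells supported in $\mathcal A$ and their descendants, and let $\mathcal C''$ consist of the other cells supported in $\mathcal A$.

Let $\mathcal F$ be $\mathcal C$ or $\mathcal C''$.
Call a cell \emph{irregular} if it is undecided, or inner and not in $\mathcal F$, or outer and in $\mathcal F$.
In the last two cases, either the cell has an ancestor of the opposite label, or it is inner and its face lies in $\mathcal G$.
Its face then lies in $\mathcal M\cup(E(S)\cap\mathcal G)$.
Faces of rank $r$ are disjoint and have at least $\ell_r^{d-1}$ bonds each.
By Eqs.~\eqref{count} and~\eqref{shift}, there are thus at most $CN_r$ irregular cells of rank $r$.

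In particular, $\mathcal F$ has $2^{-r}|S|+O(N_r)$ cells of rank $r$ in each direction.
Equations~\eqref{bethe} and~\eqref{summable} give
\begin{align}
\Bigl|\E\sum_{c\in\mathcal F}\Delta(c)-\varphi_L|S|\Bigr|\le C\gamma\lambda n .
\label{mean}
\end{align}
To bound the fluctuation, we sum by parts:
\[
\sum_{c\in\mathcal F}\Delta(c)
=\sum_{c\text{ not middle}}\bigl[1_{\mathcal F}(c)-1_{\mathcal F}(\hat c)\bigr]I(c)
+\sum_{P}\bigl[1_{\mathcal F}(c_P)-1_{\mathcal F}(c_{\hat P})\bigr]F(E(P)).
\]
Here $P$ runs over blocks of positive rank, $\hat P$ is the block of the next rank containing $P$, and $1_{\mathcal F}=0$ above rank $R$.
Let $\Sigma_r$ collect the terms in which $c$ or $c_P$ has rank $r$.
For $r<R$, the first fact shows that a coefficient vanishes unless one of its two cells is irregular.
For $r=R$, the family $\mathcal F$ has only $O(N_R)$ cells of that rank.
So $\Sigma_r$ has at most $CN_r$ terms.

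Each term depends on at most $C\ell_r^d$ bonds, and each bond enters a bounded number of terms.
Hence $|\nabla\Sigma_r|^2\le C\lambda n\ell_r$, and Gaussian concentration gives
\begin{align}
\mathbb P\Bigl(|\Sigma_r-\E[\Sigma_r]|>\frac{\eps\lambda n}{(r+1)^2}\Bigr)
\le2\exp\Bigl[-\frac{c\lambda n}{\ell_r(r+1)^4}\Bigr].
\label{concentration}
\end{align}
The expression $\Sigma_r$ is determined by the data counted in Eq.~\eqref{entropy}.
Since $d\ge3$, we have $(r+1)^5\le C\ell_r^{d-2}$.
For large $\lambda$, the exponent in Eq.~\eqref{concentration} is therefore at least twice that in Eq.~\eqref{entropy}.
It is also at least $c\lambda n^{1/3}$, because $\ell_r\le Cn^{1/2}$.
Taking $\gamma_0$ small, we conclude that, with the required probability,
\begin{align}
\Bigl|\sum_{c\in\mathcal F}\Delta(c)-\varphi_L|S|\Bigr|\le C_d\eps\lambda n
\qquad\text{for all }S\in\mathcal S_n .
\label{cellsum}
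\end{align}

\emph{Step 5: Removing faces.}
Let $X$ and $X'$ be the unions of the faces of $\mathcal C$ and $\mathcal C'$.
We claim that, with the required probability, all $S\in\mathcal S_n$ satisfy
\begin{align}
F(\cE_L)-F(\cE_L\setminus X)&\ge\sum_{c\in\mathcal C}\Delta(c)-C_d\eps\lambda n,\label{glue1}\\
F(\mathcal A)-F(\mathcal A\setminus X')&\ge\sum_{c\in\mathcal C'}\Delta(c)-C_d\eps\lambda n.\label{glue2}
\end{align}
The cells of $\mathcal C$ with no parent in $\mathcal C$ have disjoint faces, and their values of $I$ sum to $\sum_{\mathcal C}\Delta$.
Divide them into classes by rank, direction, and parity of position along that direction.
Within a class, the supports share no site.
Remove the faces from $\cE_L$ one class at a time, in order of decreasing rank.

Consider a class of rank $r$.
Let $A$ be the bond set just before its removal, $A_1$ the union of its supports, and $X_1$ the union of its faces.
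A face of rank at least $r$ contains no bond inside a block of rank $r$, so $A_1\subset A$.
Lemma~\ref{basic}(a,b) gives
\[
\sum_{c\text{ in the class}}I(c)=F(A_1)-F(A_1\setminus X_1)\preceq F(A)-F(A\setminus X_1).
\]
All three sets are determined by the data counted in Eq.~\eqref{entropy}.
Apply Eq.~\eqref{tail} with $t=\eps\lambda n/(r+1)^2$.
A union bound is permitted for large $\lambda$, since $(r+1)^3N_r\le Cn$.
Summing over the classes proves Eq.~\eqref{glue1}.
The same argument in $\mathcal A$ proves Eq.~\eqref{glue2}.

\emph{Step 6: Conclusion.}
Since $|\mathcal S_n|\le e^{Cn}$, a relation $\preceq$ that depends on $S$ holds for all $S$ at once with error $\eps\lambda n$, except with probability $e^{-c\lambda n}$.

By Lemma~\ref{basic}(c), $F(\cE_L\setminus E(S))\preceq F(\cE_L\setminus X)+3\lambda|\mathcal M|$.
Together with Eqs.~\eqref{shift}, \eqref{cellsum}, and~\eqref{glue1}, this proves Eq.~\eqref{lower}.

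Similarly, $F(E(S)\setminus\mathcal G)\preceq F(\mathcal A\setminus X')+3\lambda|\mathcal M|$.
Since $F(\mathcal A)=\sum_{\mathcal C'}\Delta+\sum_{\mathcal C''}\Delta$, Eqs.~\eqref{cellsum} and~\eqref{glue2} prove Eq.~\eqref{upper} with $E(S)\setminus\mathcal G$ in place of $E(S)$.
In case (A), restoring the bonds of $\mathcal G$ costs at most $C_d\eps\lambda n$, by Lemma~\ref{basic}(c) and Eq.~\eqref{shift}.
In case (B), Lemma~\ref{basic}(b,c) gives
\[
F(E(S))-F(E(S)\setminus\mathcal G)\preceq F(\cE_L)-F(\cE_L\setminus\mathcal G).
\]
The set $\mathcal G$ cuts $\Lambda_L$ into at most $5^d$ boxes, so the right side has mean at most $C\gamma\lambda n$ by Eq.~\eqref{balance}.
It depends on $S$ only through the shift, and it obeys Eq.~\eqref{concentration} with $r=R$.
This proves Eq.~\eqref{upper}.

Finally, the fluctuation bound of Step 4 applies to $F^0$, for which $\sum_{\mathcal C}\Delta=F^0(X)$ has mean zero.
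We have $X\setminus E(S)\subset\mathcal M$, and each bond of $E(S)\setminus X$ is an undecided cell of rank $0$.
Thus $F^0(X)-F^0(E(S))$ is a centered Gaussian variable of variance at most $C\lambda n$.
A union bound proves Eq.~\eqref{linear}.
\end{proof}

\subsection{Peierls estimate}
Call a bond \emph{ordered} if $\nabla_e\phi\in T$, and \emph{disordered} otherwise.

\begin{proposition}
\label{peierls}
There are $\gamma\in(0,1)$ and $\delta_1>0$, depending only on $d$, such that the following holds.
If $\delta\le\delta_1$ and $(L,x)$ is $\gamma$-balanced, then every $e\in\cE_L$ satisfies
\begin{align}
\E\langle1\{e\text{ is ordered}\}\rangle^\fr\le\delta,\qquad
\E\langle1\{e\text{ is disordered}\}\rangle^\wi\le\delta .
\end{align}
\end{proposition}

\begin{proof}
\emph{Contours.}
Bonds outside $\cE_L$ are declared disordered in the free case and ordered in the wired case.
A site is ordered or disordered if all its bonds are so, and \emph{mixed} otherwise.
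An ordered site is never a nearest neighbor of a disordered one.

We use two standard facts~\cite{Timar}.
If a finite set and its complement are connected, then the sites of the set that have a nearest neighbor outside it form a $*$-connected set.
If $\Gamma$ is finite and $*$-connected, then in each component of its complement, the sites at distance one from $\Gamma$ form a connected set, which we call the \emph{collar} of that component.

Suppose that $e$ has the type opposite to the boundary condition, and let $o$ be an end of $e$.
Remove from $\Z^d$ the infinite connected set of sites of the boundary type, and consider the component of $o$ in what remains.
Its boundary sites are mixed and $*$-connected.
Let $\Gamma$ be the $*$-component of mixed sites that contains them, and let $n=|\Gamma|$.
Then $\Gamma$ lies within distance $n$ of $o$.
Each collar of $\Gamma$ is entirely ordered or entirely disordered, and the exterior collar has the boundary type.

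Let $D$ be the set of disordered bonds touching $\Gamma$.
The \emph{contour} $(\Gamma,D)$ determines the types of the collars, and there are at most $e^{Cn}$ contours of size $n$.
Let $V$ be the union of $\Gamma$ and the ordered collars, so that $|V|\le Cn$.
Give $V$ the bonds $E(V)\setminus D$.
The occurrence of the contour implies the event $\mathcal O$ that these bonds are ordered and those of $D$ are disordered.

Let $k$ count the components of this graph other than one containing the exterior collar.
Let $h\ge n$ count the pairs formed by a site of $\Gamma$ and a bond of $D$ at that site.
To each of the $k$ components, add the components of $\Z^d\setminus\Gamma$ whose collars it contains.
The resulting finite set has at least two sites, and hence at least $4d-2$ boundary bonds.
These bonds lie in $D$ and have their inner end in $\Gamma$.
Thus $k\le h/(4d-2)$, and $x\ge0.9x_*$ gives
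\begin{align}
\lambda k-\frac{xh}4\le-\frac{\lambda n}{7d}.
\label{tension}
\end{align}

\emph{Free boundary condition.}
Let $S\in\mathcal S_n$ be the union of $\Gamma$ and the components with an ordered collar.
Then $\partial S\subset D$, and $A=E(S)\setminus D$ has $d|S|-h/2$ bonds.
Let $Z(\mathcal O)$ be the integral of $\prod_{e\in\cE_L}w_e$ over $\mathcal O$.
By Eq.~\eqref{moments}, averaging over the disorder on $D$ replaces each weight on $D$ by at most $e^{\delta x}$.
This decouples $S$ from its complement:
\[
\log Z(\mathcal O)\preceq\delta x|D|+F^\fr(E(\Lambda_L\setminus S))+\log\int_{\mathcal T}d\mu(\psi)\,Z_A(\psi).
\]
Here $Z_A$ is as in Lemma~\ref{basic}(d), with $H$ the configurations supported in $S\setminus V$.
The set $\mathcal T$ consists of the configurations on $V$ for which all bonds of $E(V)\setminus D$ are ordered.
A spanning forest shows that $\mu(\mathcal T)\le\mu(T)^{|V|-k}$.

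Lemma~\ref{basic}(d) allows us to replace the integral by $\mu(\mathcal T)Z_A(0)$ in the relation $\preceq$.
This step controls all twists of the ordered region at once.
Moreover,
\[
\log Z_A(0)=\frac x2|A|+F^0(A)+G(S\setminus V)-\lambda'|S\setminus V|,\qquad
G(S\setminus V)\preceq F^\wi(E(S)).
\]
Using Lemma~\ref{basic}(c) once more, we obtain
\begin{align}
\log\langle1_{\mathcal O}\rangle^\fr\preceq{}&
F^\fr(\cE_L\setminus E(S))-F^\fr(\cE_L)+F^\wi(E(S))+F^0(A)\nonumber\\
&+\Bigl(\frac{dx}2-\lambda'\Bigr)|S|+\lambda k-\frac{xh}4+C\delta\lambda n .
\label{freebound}
\end{align}

\emph{Wired boundary condition.}
Now let $S\in\mathcal S_n$ be the union of the components with a disordered collar, which may be empty.
The set $A'=D\cup E(S)$ contains every bond touching $S$ and has $d|S|+h/2$ bonds.
Put $A=\cE_L\setminus A'$.
Every site outside $\Omega$ is joined to infinity by ordered bonds.
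Hence $S$ and the $k$ components counted above lie in $\Omega$.

We first separate a global rotation of the contour.
Choose a site $z$ in the component of $V$ containing the exterior collar, taking $z\notin\Omega$ if possible.
Put $\Omega_z=\Omega\setminus\{z\}$ and $W=(V\cup S)\cap\Omega_z$.
Let $H$ be the group of configurations that vanish outside $\Omega$ and are constant on $V\cup S$.
Each wired configuration is uniquely $\psi+\phi$, with $\psi$ supported in $W$ and $\phi\in H$.
The event $\mathcal O$ and the weights on $A'$ depend only on $\psi$, and $Z_A(\psi)$ does not depend on $\psi_S$.
The argument of the free case gives
\[
\log Z(\mathcal O)\preceq\delta x|D|+F^\fr(E(S))+(|W\setminus S|-k)\log\mu(T)+\log Z_A(0).
\]
Dividing $Z_A(0)\prod_{e\in A'}w_e(0)$ by the full wired integral of $\prod_{e\in\cE_L}w_e$ gives the posterior density of $(\theta_i-\theta_z)_{i\in W}$ at its true value.
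Its logarithm increases, in the sense of $\preceq$, when $\theta_z$ is also conditioned on.
By Eq.~\eqref{bayes}, it then equals $\lambda'|W|+G(\Omega_z\setminus W)-G(\Omega_z)$.
Therefore,
\begin{align}
\log\langle1_{\mathcal O}\rangle^\wi\preceq{}&
G(\Omega_z\setminus W)-G(\Omega_z)+F^\fr(E(S))-F^0(A')\nonumber\\
&-\Bigl(\frac{dx}2-\lambda'\Bigr)|S|+\lambda k-\frac{xh}4+C\delta\lambda n .
\label{wiredbound}
\end{align}
For $n\ge1/\eps$, Lemma~\ref{basic}(c) gives
\[
G(\Omega_z\setminus W)-G(\Omega_z)\preceq F^\wi(\cE_L\setminus E(S))-F^\wi(\cE_L)+2\eps\lambda n .
\]
For $n<1/\eps$, we use instead $G(\Omega_z\setminus W)-G(\Omega_z)\preceq0\le\eps\lambda n-\varphi_L^\wi|S|$.
The last inequality holds for small $\gamma$, since $\varphi_L^\wi\le C\gamma\lambda$.

\emph{Summation.}
The sums $F^0(A)$ in Eq.~\eqref{freebound} and $F^0(A')$ in Eq.~\eqref{wiredbound} differ from $F^0(E(S))$ by centered Gaussian variables of variance at most $C\lambda n$.
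Apply Proposition~\ref{shape}, and take a union bound over contours for these variables and for the relations $\preceq$.
For large $\lambda$, except with probability $\exp(-c\lambda n^{1/3})$, all contours of size $n$ satisfy
\[
\log\langle1_{\mathcal O}\rangle\le|\Theta_L(x)|\,|S|+\lambda k-\frac{xh}4+C(\eps+\delta)\lambda n .
\]
The first term is at most $C\gamma\lambda n$.
Choose $\eps$, then $\gamma$, and then $\delta_1$ small, depending only on $d$.
By Eq.~\eqref{tension}, the right side is at most $-\lambda n/(10d)$.
Both probabilities in the proposition are thus bounded by
\[
\sum_{n\ge1}\Bigl[e^{-c\lambda n^{1/3}}+e^{Cn-\lambda n/(10d)}\Bigr]\le\delta ,
\]
where we used $\lambda\ge1/\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
Fix $\gamma$ as in Proposition~\ref{peierls}.

\emph{Improvement of the constants.}
We show that a $\gamma$-balanced pair $(L,x)$ satisfies
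\begin{align}
u_e^\fr\le2\delta,\qquad u_e^\wi\ge1-C\sqrt\delta,\qquad \varphi_L\le C\delta\lambda ,
\label{improved}
\end{align}
and that it satisfies Eq.~\eqref{balance} with $C\delta$ in place of $\gamma$.

The first bound follows from Proposition~\ref{peierls}.
By Eq.~\eqref{griffiths}, it persists when any of the $x_e$ are lowered.
Removing bonds thus lowers $f^\fr$ by at most $\delta x$ per bond.
Lemma~\ref{boxes} now gives all the assertions in the free case.

In the wired case, let $e$ have an end in $\Omega$, since otherwise $u_e^\wi=1$.
Let $\rho$ be the density of $\nabla_e\phi$ under $\langle\cdot\rangle^\wi$, and put $\eta_e=\E\int\rho\log\rho\,d\mu$.
Then $-\eta_e$ is the entropy of $\nabla_e\theta$ given $Y$ and $\theta_{\Omega^c}$.
Conditioning further on all spins except that end of $e$, and using Eq.~\eqref{density}, gives $\eta_e\le\lambda'$.
For the density $\rho_0=\frac12[1+1_T/\mu(T)]$, Proposition~\ref{peierls} gives
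$\E\int\rho\log\rho_0\,d\mu\ge(1-\delta)^2\lambda-\log2\ge(1-3\delta)\lambda$.
Hence
\begin{align}
0\le\E\int\rho\log\frac{\rho}{\rho_0}\,d\mu\le\eta_e-(1-3\delta)\lambda\le68\delta\lambda .
\label{relative}
\end{align}
As in Ref.~\cite{RZ}, the Gibbs variational principle gives, for every $t>0$,
\[
t\,\E\langle g_e(\nabla_e\phi)\rangle^\wi
\le68\delta\lambda+\E\log\int e^{tg_e}\rho_0\,d\mu
\le68\delta\lambda+t^2/2 .
\]
Optimizing in $t$ and using Eq.~\eqref{energy} proves $u_e^\wi\ge1-C\sqrt\delta$.

Equation~\eqref{relative} also gives $\lambda'-\eta_e\le68\delta\lambda$.
Let $W$ be a union of parallel rows of $\Omega$.
Given $\theta_{\Omega^c}$, the spins $\theta_W$ are equivalent to $|W|$ bond differences along these rows.
Equation~\eqref{bayes} and the subadditivity of entropy give $\E[G(\Omega)-G(\Omega\setminus W)]\le68\delta\lambda|W|$.
We apply this to $W=\Omega$, and to the sites of $\Omega$ adjacent to a plane.
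Lemma~\ref{boxes} then gives the remaining assertions.

\emph{Induction on $L$.}
We claim that, for all $L\ge L_0$, there is a $\gamma$-balanced pair $(L,x_L)$ with $\Theta_L(x_L)=0$.
Here $L_0$ depends only on $d$.

It suffices to find a $\gamma/(4d)$-balanced pair $(L,y)$ with $|y-x_*|\le x_*/20$.
Indeed, Eq.~\eqref{derivative} then shows that $(L,x)$ is $\gamma$-balanced whenever $|x-y|\le\gamma\lambda/(2dL)$.
On this interval, Eq.~\eqref{improved} gives
\[
\Theta_L'(x)=\frac d2-\frac1{2L^d}\sum_{e\in\cE_L}(1-u_e^\wi+u_e^\fr)\ge1 .
\]
Since $|\Theta_L(y)|\le\gamma\lambda/(4dL)$, the interval contains a zero of $\Theta_L$.

Suppose that $x_L$ has been found.
Equation~\eqref{improved} and $\Theta_L(x_L)=0$ give
\begin{align}
|x_L-x_*|\le C\delta\lambda .
\label{location}
\end{align}
Lemma~\ref{boxes} gives $|\Theta_{L+1}(x_L)|\le C\lambda/L^2$.
For a box $B\subset\Lambda_{L+1}$, let $B'$ be obtained by shortening its sides of length $L+1$ to $L$.
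Lemma~\ref{boxes} and the improved form of Eq.~\eqref{balance} give
\[
f(E(B))\ge\frac{|B|}{|B'|}f(E(B'))\ge\varphi_{L+1}|B|-C\Bigl(\delta+\frac1L\Bigr)\lambda L^{d-1}.
\]
Thus $(L+1,x_L)$ is $\gamma/(4d)$-balanced if $L_0$ is large and $\delta_0$ is small.

It remains to treat $L=L_0$, where we take $y=x_*$.
Split each partition function according to the set $O$ of ordered bonds, and put $D=\cE_L\setminus O$.
By Eq.~\eqref{moments}, the integral of $\prod_ew_e/\prod_{e\in O}w_e(0)$ over one such part has mean at most $e^{\delta x|D|}$ times the measure of that part.

In the free case, this measure is at most $\mu(T)^j$, where $j$ is the number of bonds in a spanning forest of $O$.
A set of $s\ge1$ sites spans at most $d(s-1)$ bonds, so $x_*|O|/2\le\lambda j$.
In the wired case, the measure is at most $\mu(T)^{|\Omega|-k}$, where $k$ counts the ordered clusters contained in $\Omega$, including isolated sites.
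Each has at least $2d$ boundary bonds, so $x_*|D|/2\ge\lambda k$.

We bound the remaining Gaussian factors by $\exp[\sqrt x\sum_{e\in\cE_L}|g_e(0)|]$ and apply Jensen's inequality.
In both cases, we obtain
\[
0\le f(\cE_{L_0})\le C(\delta\lambda+\sqrt\lambda)\le C\sqrt\delta\,\lambda .
\]
Since $f(E(B))\ge0$ for all $B$, the pair $(L_0,x_*)$ is $\gamma/(4d)$-balanced for small $\delta_0$.
This completes the induction.

\emph{Infinite volume.}
By Eq.~\eqref{location}, a subsequence of $x_L$ converges to a point $x_c$ with $|x_c-x_*|\le C\delta\lambda$.
For $x\le2x_*$, we have
\[
p(x)=\frac{dx}2+\lim_{L\to\infty}\varphi_L^\fr=dx-\lambda'+\lim_{L\to\infty}\varphi_L^\wi .
\]
Indeed, fixing the spins of $\Lambda_L\setminus\Omega$ changes $\E[\log Z]$ by their conditional entropy, which is $O(\lambda L^{d-1})$ by Eq.~\eqref{density}.

We now use the second Griffiths inequality along the subsequence.
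If $x<x_c$, then eventually $x<x_L$, and Eq.~\eqref{improved} gives $u_e^\fr\le2\delta$ at $x$ for all $e$.
If $x_c<x<2x_*$, it gives $u_e^\wi\ge1-C\sqrt\delta$ in the same way.
Integrating Eq.~\eqref{derivative} over intervals on either side of $x_c$ yields $u(x_c-)\le2\delta$ and $u(x_c+)\ge1-C\sqrt\delta$.
These values differ for small $\delta_0$, and Theorem~\ref{main} follows.

\subsection{Proof of Theorem~\ref{lowd}}
We use the following case of the Aizenman--Wehr theorem~\cite{AW}.
Consider a potential $-\sum_{\alpha,i}(h_\alpha+\epsilon_\alpha\eta_{\alpha,i})\kappa_{\alpha,i}(\phi)$ on $\Z^d$ with $d\le2$.
Here the $\kappa_{\alpha,i}$ are the translates of finitely many bounded local functions, and the $\eta_{\alpha,i}$ are independent standard Gaussian variables.
Then the limiting quenched pressure is differentiable in each $h_\alpha$ for which $\epsilon_\alpha\ne0$.

Let $\tilde p_L(s,h)$ be the pressure per site with bond terms $\sqrt s\,g_e+hv$, and let $\tilde p$ be its limit.
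The convergence is locally uniform, since the $\tilde p_L$ are uniformly Lipschitz.
For $s>0$, every harmonic of $v$ has a random coefficient.
The theorem and convexity in the variables $h_\alpha$ show that $\tilde p$ is differentiable in $h$.

By convexity in $h$, we have $\partial_h\tilde p_L(y_L,y_L)\to\partial_h\tilde p(x,x)$ for every sequence $y_L\to x>0$.
For $p_L(y)=\tilde p_L(y,y)$, Eq.~\eqref{griffiths} reads
\[
p_L'(y)=\frac12\bigl[L^{-d}|\cE_L|+\partial_h\tilde p_L(y,y)\bigr].
\]
Thus $p_L'(y_L)$ has the same limit for all such sequences.
Since the $p_L$ are convex, each of $p'(x-)$ and $p'(x+)$ is the limit along some such sequence.
They are therefore equal, which proves Theorem~\ref{lowd}.

\section{Conclusion}
We have shown that, for $d\ge3$, the convex pressure of a nearest-neighbor Gaussian gauge glass has a corner on the Nishimori line whenever the mean interaction is sufficiently sharply peaked.
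The spins may be continuous, and there is no latent heat.
For $d\le2$ there is no corner.

The proof does not describe either phase at long distances.
In particular, we have not shown that $x_c$ is exactly the point at which long-range order sets in.
Nor does the proof give realistic values of $M$ or $q$.
The replica solution~\cite{NishimoriPotts} suggests that $q\ge5$ should suffice for the Potts model in high dimensions, and the smallest value in three dimensions remains to be determined.

\end{document}
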